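# SPARSE OUTLIERS SHARE UNSTABLE DIRECTIONS ACCORDING TO A SHARP THREE-PHASE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-layer ReLU network whose loss Hessian has no eigenvalue above $2/\eta$ can barely fit label outliers in the interior of its data. A minimum that memorizes them must therefore have unstable directions. We ask how many outliers one such direction pays for. For $n$ uniform inputs in an $m$-dimensional ball with about $k$ corrupted responses, the least number of unstable directions at a zero-loss minimum is, up to logarithmic factors,

$$\min\Big\{k,\ (nk^m)^{1/(2m+1)},\ (n^3k^m)^{1/(3m+3)}\Big\}.$$

Outliers thus begin to share directions at $k=n^{1/(m+1)}$, and a second transition occurs at $k=n^{3/(m+2)}$. The lower bound comes from a training-loss floor that holds at every width, with no condition on the weights, the outputs or the clean signal. The floor degrades linearly in the number of unstable directions, and it is attained once that number exceeds $m$. We also determine how small the $j$-th Hessian eigenvalue of a memorizing minimum can be, for $j$ up to nearly $k$. Half-space depth alone does not give these results: on a hyperboloid most samples are deep, yet $2m+2$ unstable directions suffice for any labels.

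## 1 INTRODUCTION

A wide network can reproduce any training labels, wrong ones included (Zhang et al., 2017), but the step size restricts which of these fits gradient descent can keep. Each Hessian eigenvalue above $2/\eta$ gives a direction in which the linearized iteration diverges (Wu et al., 2018). Anonymous (2027) studied two-layer ReLU networks that have no such direction. When a few responses are shifted by outliers, the training loss of these networks on well-surrounded samples cannot fall far below that of the clean signal.

That guarantee ends as soon as one eigenvalue is large. Yet trained networks often have a few eigenvalues far above the rest (Sagun et al., 2017), and training can proceed with those directions projected out (Song et al., 2025). One unstable direction might conceivably release all the outliers, or each outlier might need its own. We therefore ask: how many outliers can a network fit per unstable direction?

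The answer is geometric. An unstable direction lets the network place a heavy bundle of nearly coincident kinks. The bundle can memorize the samples in a thin slab around it, so what it buys is the set of outliers in that slab.

> **Informal version of Theorems 4 and 5.** There is an explicit slab size $N_\eta$ with the following property. At corruption rate $\varepsilon$, a network with $q\ge m+1$ unstable directions can remove the loss of about $q(1+\varepsilon N_\eta)$ interior outliers, and no more, until none are left.

At a fixed step size and amplitude this gives three phases in $k=\varepsilon n$.

| Number of outliers | Directions needed to memorize them | Optimal construction |
|---|---|---|
| $k\le n^{1/(m+1)}$ | $k$ | one bundle per outlier |
| $n^{1/(m+1)}\le k\le n^{3/(m+2)}$ | $(nk^m)^{1/(2m+1)}$ | outliers share a bundle, and their costs add |
| $k\ge n^{3/(m+2)}$ | $(n^3k^m)^{1/(3m+3)}$ | outliers share single kinks, and their costs partly cancel |

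**Related work.** The model, the deep-region loss and the form of the floor come from Anonymous (2027). That paper builds on Mulayoff et al. (2021), Nacson et al. (2023), Qiao et al. (2024) and Liang et al. (2025; 2026), all of which constrain the largest eigenvalue. In particular, Qiao et al. show that interpolating dense noise on a univariate grid forces that eigenvalue to be of order at least $n^2$. Liu et al. (2025) compute Gram spectra for evenly spread neurons on a sphere, whereas our neurons are arbitrary and may depend on the sample. Bathula & Joshi (2026) study the inflation of the Fisher rank as a signature of memorization. Section 4 credits the techniques we borrow.

**Roadmap.** Section 2 gives the model, Section 3 the results and Section 4 their limits. All proofs are in the appendices.

## 2 SETUP

The inputs $X_1,\dots,X_n$ are i.i.d. uniform on the unit ball $\mathbb B\subset\mathbb R^m$, with $m\ge1$. A network of any finite width $K$ is

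$$f_\theta(x)=\sum_{a\le K}v_a(w_a^\top x-b_a)_++\beta ,$$

with all parameters trainable. Throughout, we consider only networks that have no sample on a kink $\{w_a^\top x=b_a\}$.

### 2.1 DATA AND OUTLIERS

The teacher $f_0:\mathbb B\to\mathbb R$ is any deterministic function. The responses are $Y_i=f_0(X_i)+A\zeta_i$, with amplitude $A>0$. The $\zeta_i$ are i.i.d. and independent of the inputs. They equal $+1$ or $-1$ with probability $\varepsilon/2$ each, and $0$ otherwise. The rate $\varepsilon\in(0,1]$ may depend on $n$. We write

$$k:=\varepsilon n,\qquad \mathcal L:=\log n,\qquad L_n(\theta):=\frac1n\sum_{i\le n}(f_\theta(X_i)-Y_i)^2 .$$

### 2.2 UNSTABLE DIRECTIONS

Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are counted with multiplicity, and $\lambda_j:=0$ beyond the size of the matrix.

**Definition 1 (Index).** The *index* $q_\eta(\theta)$ is the number of eigenvalues of $\nabla^2L_n(\theta)$ that exceed $2/\eta$.

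Index zero is the usual $\eta$-stability. The definition does not require $\theta$ to be stationary.

## 3 MAIN RESULTS

### 3.1 WHAT THE BOUND COMPARES

Fix $T\in(0,\frac12)$. The deep region $\Omega_T$ consists of the points $x$ such that every closed half-space containing $x$ holds at least $Tn$ samples. Let $I_T$ index the samples in $\Omega_T$, and let $n_T:=|I_T|$. The deep loss, the clean error and the realized corruption rate are

$$L_T:=\frac1{n_T}\sum_{I_T}(f_\theta(X_i)-Y_i)^2,\qquad E:=\frac1{n_T}\sum_{I_T}(f_\theta(X_i)-f_0(X_i))^2,\qquad \hat\varepsilon_T:=\frac1{n_T}\sum_{I_T}\zeta_i^2 .$$

The teacher's deep loss is $A^2\hat\varepsilon_T$. With high probability $\mathbb B_{r_0}\subset\Omega_T\subset\mathbb B_R$, for radii $0<r_0<R<1$ that depend only on $m$ and $T$ (Appendix A).

Unless stated otherwise, the constants $c,C>0$ depend only on $m$ and $T$, and $n$ exceeds such a constant.

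### 3.2 WHAT A SMALL INDEX FORCES

Identify $z=(u,t)$ with the affine function $z(x)=u^\top x-t$, and put $|z|:=\|u\|+|t|$. A neuron with $w_a\ne0$ has kink $z_a:=(w_a,b_a)/\|w_a\|$. It is *interior* if this hyperplane meets $\mathbb B_R$. The distance between two kinks is $d(z,z'):=\min\{|z-z'|,|z+z'|\}$.

**Definition 2 (Bundle).** A *bundle* of width $\ell_G\in[1/n,4]$ is a set $G$ of neurons whose kinks lie within distance $\ell_G$ of one hyperplane $z_G$. It is *charged* if

$$\ell_G\sum_{a\in G}v_a^2\le\frac1\eta\qquad\text{and}\qquad \ell_G^3\sum_{a\in G}\|w_a\|^2\le\frac1\eta. \tag{1}$$

By Cauchy–Schwarz, a charged bundle has $\sum_G|v_a|\|w_a\|\le1/(\eta\ell_G^2)$.

**Theorem 3 (Bundling).** *With probability at least $1-2n^{-3}$ over the inputs, the following holds for all responses, all $\eta>0$ and all networks, with $q=q_\eta(\theta)$. The interior neurons can be partitioned into at most $C(q+1)\mathcal L^2$ bundles, and the bundles that are not charged have total width at most $C(q+1)\mathcal L^5/n$.*

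### 3.3 MAIN RESULT

Define the *price* of a slab of $N$ samples by

$$\Psi(N):=\frac Nn\,\min\Big\{\varepsilon N\cdot N^{1/m},\ \sqrt{\varepsilon N}\cdot N^{3/(2m)}\Big\}.$$

Both branches have exponents in $[\frac32,3]$, so

$$t^{3/2}\Psi(N)\le\Psi(tN)\le t^3\Psi(N)\qquad(t\ge1). \tag{2}$$

The affordable slab size solves $A\Psi(N_\eta)=1/\eta$:

$$N_\eta=\max\Big\{\Big(\frac{n}{\eta A\varepsilon}\Big)^{\frac m{2m+1}},\ \Big(\frac n{\eta A\sqrt\varepsilon}\Big)^{\frac{2m}{3m+3}}\Big\}.$$

**Theorem 4 (Training-loss floor at every index).** *With probability at least $1-1/n$, simultaneously for all $\eta>0$ and all networks,*

$$L_T\ \ge\ A^2\hat\varepsilon_T+\tfrac12E-\frac{A^2}{n_T}\,\Gamma,\qquad \Gamma:=C\mathcal L^5\,\big(q_\eta(\theta)+1\big)\,(1+\varepsilon N_\eta). \tag{3}$$

**Reading the floor.** One outlier contributes $A^2/n_T$ to the teacher's loss, so $\Gamma$ counts outliers. Suppose a network's deep loss is at most the teacher's. Then $E\le2A^2\Gamma/n_T$, and the network comes within $A/2$ of at most $8\Gamma$ corrupted deep responses.

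The converse needs a teacher that is not itself unstable. The next three statements are asymptotic, in the following setting.

**(S)** The quantities $m,T,A,\eta$ are fixed, and $k\ge\mathcal L^6$. The teacher is a fixed network $f_{\theta_0}$ with $\lambda_1\big(\mathbb E[\nabla_\theta f_{\theta_0}(X)\nabla_\theta f_{\theta_0}(X)^\top]\big)<1/\eta$. Constants may depend on everything that is fixed.

For example, the teacher $f_0=0$ qualifies for every $\eta<1$.

**Theorem 5 (The floor is attained).** *Assume (S), and let $q=q_n\ge m+1$. With probability tending to one, some network of index at most $q$ equals $Y_i$ on a set $O$ of outliers and equals $f_0(X_i)$ at every other sample, where*

$$|O\cap I_T|\ \ge\ c\,\min\big\{k,\ q(1+\varepsilon N_\eta)/\mathcal L^4\big\}.$$

*If $q\ge C\mathcal L^3\min\{k,n/N_\eta\}$, then $O$ can contain every outlier, so that $L_n=0$.*

This network has $A^2\hat\varepsilon_T-L_T=E=A^2|O\cap I_T|/n_T$. It therefore matches both the floor and the bound on the clean error, up to logarithms.

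**Corollary 6 (Three phases).** *Assume (S), and put*

$$q^*:=\min\big\{k,\ (nk^m)^{1/(2m+1)},\ (n^3k^m)^{1/(3m+3)}\big\}.$$

*With probability tending to one, every network with $L_T\le\frac12A^2\hat\varepsilon_T$ has index at least $cq^*/\mathcal L^5$, and some network with $L_n=0$ has index at most $Cq^*\mathcal L^3$.*

Because (3) is uniform in $\eta$, it also controls individual eigenvalues.

**Corollary 7 (Spectrum of memorizing minima).** *Assume (S), and let $1\le j=j_n\le k/\mathcal L^6$. With probability tending to one,*

$$c\mathcal L^{-15}A\Psi(n/j)\ \le\ \inf_{\theta:\,L_n(\theta)=0}\lambda_j\big(\nabla^2L_n(\theta)\big)\ \le\ C\mathcal L^3A\Psi(n/j).$$

*The lower bound holds for all such $j$ at once.*

At a fixed corruption rate, $\Psi(n/j)$ has order $n^{(m+3)/(2m)}j^{-3(m+1)/(2m)}$. The spectrum of every memorizing minimum thus lies above an explicit power law.

### 3.4 ROLE OF THE GEOMETRY

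The known obstruction to a floor for stable networks is the sphere, where no sample is deep. Once a few unstable directions are allowed, deep samples can be memorized too.

**Proposition 8 (Hyperboloid).** *Let $m\ge2$, and let $X_1,\dots,X_n$ be distinct points of*

$$\mathcal H:=\{x\in\mathbb B:\ x_1^2-x_2^2-\dots-x_m^2=\tfrac14\}.$$

*For any labels $|y_i|\le D$ with $D>0$ and $n\ge3\eta D$, some interpolating network has index at most $2m+2$.*

The convex hull of $\mathcal H$ is a cylinder, and all of $\mathcal H$ except its two rims lies in the interior of that cylinder. Under surface measure, most samples are therefore $T$-deep when $T$ is a small constant.

### 3.5 EXTENSIONS

**The first $m$ directions.** At fixed parameters, Anonymous (2027, Theorem 5) obtains the remainder $\widetilde O(n^{-(m+3)/(2m+3)})$ for index zero, assuming bounded outputs and a teacher within the stability budget. The same rate holds up to index $m$, without either assumption.

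**Proposition 9.** *Fix $\varepsilon,A,\eta$. With probability at least $1-1/n$, every network of index at most $m$ satisfies*

$$L_T\ge A^2\hat\varepsilon_T+\tfrac12E-C'\mathcal L^5n^{-(m+3)/(2m+3)},$$

*where $C'$ depends on $m,T,\varepsilon,A,\eta$.*

By Theorems 4 and 5, the optimal remainder at index $m+1$ is $n^{-(m+3)/(3m+3)}$ up to logarithms. So the exponent drops between index $m$ and index $m+1$, and the condition $q\ge m+1$ in Theorem 5 cannot be weakened.

**Preconditioning.** For a fixed matrix $\mathsf P\succeq0$, linear stability of the iteration $\theta\leftarrow\theta-\mathsf P\nabla L_n$ at a minimum requires $\mathsf P^{1/2}\nabla^2L_n\mathsf P^{1/2}\preceq2I$. If all but $q$ eigenvalues of $\mathsf P$ are at least $\eta$, the index is then at most $q$. Theorem 4 therefore covers the stable minima of any such method that slows or freezes $q$ directions.

## 4 DISCUSSION

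**Scope.** The results say which networks exist, and not which ones training reaches. The networks in Theorem 5 are minima when they fit every outlier, and need not be stationary otherwise. The infimum in Corollary 7 is taken separately for each $j$. We have not optimized the logarithms or the dependence on $m$.

**Borrowed techniques.**

- Counting eigenvalues through a partition adapted to a measure goes back to Birman & Solomyak (1967).
- Lemma B.1 uses the near-orthogonality of oscillating ridge functions, as in Siegel & Xu (2024). It combines this with the overlap count of Córdoba (1977), under a non-concentration condition like that of Katz & Tao (2001).
- The log-determinant potential in Lemma B.2 is standard for linear bandits (Abbasi-Yadkori et al., 2011).
- Lemma D.2 uses the Radon representation of Ongie et al. (2020), with an $L^2$ estimate in the manner of Mao et al. (2024).
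- Proposition 8 is a projective variant of the sphere construction of Liang et al. (2026).

## A GUIDE TO THE PROOFS

Appendix B proves Theorem 3. Appendix C deduces Theorem 4 and Proposition 9. Appendix D contains the constructions and proves the remaining statements.

**Notation.** We identify functions with their vectors of sample values. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_n:=n^{-1/2}\|\cdot\|$, and $\operatorname{dist}_n$ is the corresponding distance. We write $\Pi_V$ and $\Pi_V^\perp$ for the orthogonal projections onto $V$ and its complement. We put $z_+^1:=z_+$ and $z_+^0:=\mathbf 1[z>0]$.

We use one elementary fact repeatedly:

$$|z(x)-z'(x)|\le\ell\ \text{ and }\ \mathbf 1[z(x)>0]\ne\mathbf 1[z'(x)>0]\quad\Longrightarrow\quad |z(x)|,|z'(x)|\le\ell. \tag{4}$$

**External input A.1** (Relative deviations; see Boucheron et al., 2005, Theorem 5.1). Let $P$ and $P_n$ be the population and empirical laws. For a class of sets whose VC dimension is bounded in terms of $m$, with probability at least $1-n^{-3}$ every set $S$ in the class satisfies

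$$|P_n(S)-P(S)|\le C\big(\sqrt{P(S)\mathcal L/n}+\mathcal L/n\big).$$

We apply this to intersections of two half-spaces with an axis-parallel box, and work on the resulting event from now on. For every $z$ with unit normal, every $\ell>0$ and every axis-parallel cube $Q$ of side $\kappa$, it gives

$$\#\{i:|z(X_i)|\le\ell\}\le C(n\ell+\mathcal L),\qquad \#\{i:X_i\in Q,\ |z(X_i)|\le\ell\}\le C(n\ell\kappa^{m-1}+\mathcal L). \tag{5}$$

Also, the empirical masses of half-spaces and boxes are uniformly within $o(1)$ of their population masses. Hence $\mathbb B_{r_0}\subset\Omega_T\subset\mathbb B_R$ and $n_T\ge cn$.

**External input A.2** (Talagrand, 1995). If $\zeta$ has independent coordinates in $[-1,1]$ and $\mathcal C$ is closed and convex, then

$$\mathbb P(\zeta\in\mathcal C)\,\mathbb P(\operatorname{dist}(\zeta,\mathcal C)\ge t)\le e^{-t^2/16}.$$

## B FROM THE INDEX TO BUNDLES

### B.1 SEPARATED KINKS SPAN MANY DIMENSIONS

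Put $R':=(1+R)/2$ and $\mathcal Z:=\{(u,t):\|u\|=1,\ |t|\le R'\}$. Fix an $n^{-2}$-net $\mathcal N$ of $(\mathcal Z,|\cdot|)$ with at most $n^C$ points. Balls in $\mathcal Z$ refer to the distance $d$, which is at most $4$. A $\rho$-separated subset of a ball of radius $r\ge\rho$ has at most $C(r/\rho)^m$ points.

Let $\nu:=n/\mathcal L^3$. In this subsection $s\in\{0,1\}$, and $\rho\in[2/\nu,\rho_1]$ is a power of two, where $\rho_1$ is a small constant.

Call a family $z_1,\dots,z_J\in\mathcal N$ *admissible* if it is $\rho$-separated and every ball of radius $r\ge\rho$ contains at most $\nu r$ of its members. In particular $J\le4\nu$. Its feature map is

$$F(x):=\big(\rho^{-s}z_j(x)_+^s\big)_{j\le J}.$$

**Lemma B.1 (Population bound).** *There are constants $c_1,C_1$ with the following property. Put $\Xi:=C_1\nu\rho\mathcal L$. For every admissible family and every subspace $U\subset\mathbb R^J$ of dimension at most $c_1J$,*

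$$\mathbb E\min\{\|\Pi_U^\perp F(X)\|^2,\Xi\}\ge c_1J\rho .$$

*Proof. Step 1 (localization).* For a coordinate vector $e$, put

$$F^e(x):=\sum_{l=0}^{m+3}(-1)^l\binom{m+3}{l}F(x+l\rho e).$$

Its $j$-th coordinate is $g_{j,e}(z_j(x)/\rho)$. Up to sign, $g_{j,e}$ is the $(m+3)$-rd difference of $\sigma\mapsto\sigma_+^s$ with step $u_j^\top e$. It is bounded by $C$ and supported in $[-m-3,m+3]$. It is also orthogonal to polynomials of degree at most $m$: the second difference already has compact support, and the other $m+1$ differences can be moved onto the polynomial.

For each $j$, some $e$ has $|u_j^\top e|\ge m^{-1/2}$, and then $\int g_{j,e}^2\ge c$. Fix a smooth function $0\le\chi\le1$ that has compact support in the open unit ball and equals $1$ on a neighborhood of $\mathbb B_{R'}$. For small $\rho_1$, the shifts of its support used above stay in $\mathbb B$, and

$$\sum_e\int\chi\|F^e\|^2\ge cJ\rho. \tag{6}$$

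*Step 2 (two slabs).* Let $S_j:=\{x\in\mathbb B:|z_j(x)|\le(m+3)\rho\}$ and $\gamma_{jl}:=\rho/(\rho+d(z_j,z_l))$. We claim that

$$\operatorname{vol}(S_j\cap S_l)\le C\rho\gamma_{jl},\qquad \Big|\int\chi F_j^eF_l^e\Big|\le C\rho\gamma_{jl}^{m+1}. \tag{7}$$

Both bounds are immediate if the slabs are disjoint or if $d(z_j,z_l)\le4(m+3)\rho$. Otherwise, evaluating $z_j\pm z_l$ at a common point gives $\|u_j\pm u_l\|\ge d(z_j,z_l)/4$. The angle $\phi$ between the normals then has $\sin\phi\ge c\,d(z_j,z_l)$. The intersection has volume at most $C\rho^2/\sin\phi$, which is the first bound.

For the second bound, choose $\xi$ with $u_j^\top\xi=1$, $u_l^\top\xi=0$ and $\|\xi\|=1/\sin\phi$. Write $x=y+\sigma\xi$ with $z_j(y)=0$. The integral becomes $\int g_{j,e}(\sigma/\rho)\varphi(\sigma)\,d\sigma$, where

$$\varphi(\sigma):=\int_{\{z_j=0\}}\chi(y+\sigma\xi)F_l^e(y)\,dy,\qquad|\varphi^{(m+1)}|\le C\|\xi\|^{m+1}.$$

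Subtracting the degree-$m$ Taylor polynomial of $\varphi$ at $0$ proves (7).

*Step 3 (summation).* Separation gives $\sum_l\gamma_{jl}^{m+1}\le C$. So the matrix $\int\chi F^e(F^e)^\top$ has norm at most $C\rho$, and

$$\int\chi\|\Pi_UF^e\|^2\le C\rho\dim U.$$

Summing the counting condition over $O(\mathcal L)$ dyadic shells gives $\sum_l\gamma_{jl}\le C\nu\rho\mathcal L$. Since $\|F^e\|^2\le C\sum_j\mathbf 1_{S_j}$ on $\mathbb B$, we obtain

$$\int\chi\|F^e\|^4\le CJ\rho\cdot\nu\rho\mathcal L.$$

*Step 4 (truncation).* Use $\min\{y,\Xi\}\ge y-y^2/\Xi$ together with (6) and Step 3. For large $C_1$ and small $\dim U/J$, this gives

$$\sum_e\int\chi\min\{\|\Pi_U^\perp F^e\|^2,\Xi\}\ge cJ\rho .$$

The minimum on the left is at most $C\sum_l\min\{\|\Pi_U^\perp F(x+l\rho e)\|^2,\Xi\}$. Translating each term finishes the proof. □

**Lemma B.2 (Sample bound).** *Let $c_2:=c_1/16$. With probability at least $1-n^{-3}$, the following holds for all $s$ and $\rho$, all admissible families and all subspaces $V\subset\mathbb R^n$. If $\operatorname{dist}_n^2((z_j)_+^s,V)\le c_2\rho^{2s+1}$ for every $j$, then $J\le C\mathcal L\dim V$.*

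*Proof. Step 1 (a potential).* Fix a family with $J\ge1$. Put

$$\Sigma_i:=\frac1{n\rho}\sum_{l\le i}F(X_l)F(X_l)^\top,\qquad \Phi_i:=\log\det(I+\Sigma_i).$$

Let $U_i$ be the span of the eigenvectors of $\Sigma_i$ with eigenvalue above $1$. By the determinant lemma,

$$\Phi_i-\Phi_{i-1}\ge\log\Big(1+\frac{\|\Pi_{U_{i-1}}^\perp F(X_i)\|^2}{2n\rho}\Big).$$

*Step 2 (growth).* If $\dim U_{i-1}\le c_1J$, let $Z_i:=\min\{\|\Pi_{U_{i-1}}^\perp F(X_i)\|^2/\Xi,1\}$. Otherwise let $Z_i:=1$. By Lemma B.1, the conditional mean of $Z_i$ given the past is at least $\pi:=c_1J\rho/\Xi$, and $\pi\le1$. The conditional mean of $e^{-Z_i}$ is then at most $\exp(-(1-e^{-1})\pi)$, so

$$\mathbb P\Big(\sum_iZ_i\le n\pi/2\Big)\le e^{-n\pi/8}=e^{-cJ\mathcal L^2}.$$

There are at most $n^{CJ}$ families of size $J$, so a union bound covers all families, all $s$ and all $\rho$.

Suppose $\sum_iZ_i>n\pi/2$. If some $U_i$ has dimension above $c_1J$, then $\Phi_n\ge c_1J\log2$. Otherwise, since $\Xi\le n\rho$, Step 1 gives $\Phi_n\ge\Xi\sum_iZ_i/(4n\rho)$. In both cases $\Phi_n\ge c_1J/8$.

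*Step 3 (comparison).* Split each feature into its components in $V$ and $V^\perp$. This writes $\Sigma_n=\Sigma'+\Sigma''$ with both terms positive semidefinite, $\operatorname{rank}\Sigma'\le\dim V$, $\|\Sigma'\|\le n^C$ and $\operatorname{tr}\Sigma''\le c_2J$. Therefore

$$c_1J/8\le\log\det(I+\Sigma')+\operatorname{tr}\Sigma''\le C\mathcal L\dim V+c_1J/16.\qquad\square$$

**Lemma B.3 (Covering).** *On the event of Lemma B.2, let $V$ have dimension $D$. The set*

$$\{z\in\mathcal N:\operatorname{dist}_n^2(z_+^s,V)\le c_2\rho^{2s+1}\}$$

*is covered by at most $CD\mathcal L$ regular balls of radius $\rho$, together with at most $CD\mathcal L$ exceptional balls. The exceptional radii are at least $\rho$ and sum to at most $CD\mathcal L/\nu$.*

*Proof.* Take a maximal admissible family in the set. Its size $J$ is at most $CD\mathcal L$. The regular balls are centered at its members.

Any point left uncovered would violate the counting condition if it were added. It therefore lies in a ball of some radius $r\ge\rho$ that contains more than $\nu r-1\ge\nu r/2$ members. By Vitali's lemma, a disjoint subcollection of these finitely many balls covers all such points after its radii are tripled. Disjointness bounds the number of these balls by $J$, and the sum of their original radii by $2J/\nu$. □

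### B.2 PROOF OF THEOREM 3

*Step 1 (two Hessian blocks).* Give each interior neuron the masses $\mu_0(a):=v_a^2$ and $\mu_1(a):=\|w_a\|^2$.

The sample outputs are locally affine in the offsets, and they are affine in the output weights. The corresponding principal blocks of the Hessian therefore contain no residual term. Up to signs, they are twice the $\|\cdot\|_n$-Gram matrices of the vectors $\sqrt{\mu_s(a)}\,(z_a)_+^s$, for $s=0$ and $s=1$. By interlacing, each of these Gram matrices has at most $q$ eigenvalues above $1/\eta$.

Let $V\subset\mathbb R^n$ be spanned by the associated singular vectors and the affine functions. Then $D:=\dim V\le2q+m+1$, and for all coefficients $y_a$,

$$\operatorname{dist}_n^2\Big(\sum_ay_a\sqrt{\mu_s(a)}\,(z_a)_+^s,\ V\Big)\le\frac{\|y\|^2}\eta. \tag{8}$$

Modulo affine functions, replacing $z_a$ by $-z_a$ changes $(z_a)_+^s$ by at most a sign. So (8) holds for any choice of orientations.

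*Step 2 (heavy neurons are close to $V$).* Let $\ell$ run over the powers of two from $\ell_0\in[2/\nu,4/\nu)$ up to $4$. Let $B(a,\ell)$ be the set of interior neurons within distance $\ell$ of $z_a$. Call $a$ *heavy at scale $\ell$* if

$$\ell^{2s+1}\mu_s(B(a,\ell))>1/\eta\quad\text{for some }s\in\{0,1\}.$$

Suppose this holds, with $\ell$ below a small constant. Orient each $z_{a'}$ in $B(a,\ell)$ so that $|z_{a'}-z_a|\le\ell$. Let $\bar F$ and $\bar z$ be the $\mu_s$-weighted averages of $(z_{a'})_+^s$ and of $z_{a'}$ over this set. By (8),

$$\operatorname{dist}_n^2(\bar F,V)\le\frac1{\eta\,\mu_s(B(a,\ell))}\le\ell^{2s+1}.$$

Off the slab $\{|z_a(x)|\le\ell\}$, all the $z_{a'}$ have the same sign, so $\bar F=\bar z_+^s$ there. On the slab the two functions differ by at most $(2\ell)^s$. By (5), $\|\bar F-\bar z_+^s\|_n^2\le C\ell^{2s+1}$.

Rescale $\bar z$ to have a unit normal, which puts it in $\mathcal Z$, and round it to a point $z^*\in\mathcal N$. The squared rounding error is at most $n^{-4}$ for $s=1$. For $s=0$ it is at most $C\mathcal L/n$, by (4) and (5). Thus

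$$d(z^*,z_a)\le C\ell,\qquad \operatorname{dist}_n^2((z^*)_+^s,V)\le C\ell^{2s+1}.$$

*Step 3 (covering the heavy neurons).* Apply Lemma B.3 for both values of $s$, with $\rho$ a large constant multiple of $\ell$, and enlarge the balls by a constant factor. The neurons heavy at scale $\ell$ then lie in $CD\mathcal L$ regular balls of radius $C\ell$ and in $CD\mathcal L$ exceptional balls of total radius $CD\mathcal L/\nu$. For $\ell$ above a constant, one regular ball suffices.

*Step 4 (the partition).* Form bundles from the exceptional balls at all $O(\mathcal L)$ scales and from the regular balls at scale $\ell_0$. This gives at most $CD\mathcal L^2$ bundles, of total width at most $CD\mathcal L^2/\nu=CD\mathcal L^5/n$.

No remaining neuron is heavy at scale $\ell_0$. Group the remaining neurons by the largest scale $\ell$ at which they are not heavy. Either $\ell=4$, or the members of the group are heavy at scale $2\ell$. In both cases the group lies in $CD\mathcal L$ balls of radius $C\ell$.

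A maximal $\ell$-separated subset of the group therefore has at most $CD\mathcal L$ members. Assign each neuron of the group to one of these members within distance $\ell$. Each resulting bundle is contained in $B(a,\ell)$ for some $a$ that is not heavy at scale $\ell$, so it satisfies (1). Summing over the scales completes the proof. □

## C FROM BUNDLES TO THE FLOOR

Condition on the inputs. All vectors in this appendix are indexed by $I_T$.

### C.1 AN OFFSET INEQUALITY FOR SPARSE MULTIPLIERS

A *configuration* consists of an integer $N\in[1,n]$ and $M\le n$ pairs $(z_G,\ell_G)$, where $z_G\in\mathcal N$ and $\ell_G\in[1/n,16]$ is a power of two. Each pair is marked *thin* or *thick*, and thick pairs must have $\ell_G\ge N/n$. Let $n_{\rm thin}$ be the number of samples that lie in a slab $\{|z_G(x)|\le\ell_G\}$ of a thin pair.

The class $\mathcal F$ of the configuration consists of the finite sums

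$$h=\text{affine}+\text{multiple of }f_0+\sum_G\sum_{a\in G}y_a(z_a)_+ .$$

Here each $z_a$ has a unit normal and $|z_a-z_G|\le\ell_G$. Thin pairs carry no budget, while thick pairs must satisfy

$$\sum_{a\in G}|y_a|\le8\,\Psi(N)\sqrt{n/N}\ \ell_G^{-3/2}. \tag{9}$$

**Lemma C.1.** *With conditional probability at least $1-n^{-3}$, for every configuration and every $h\in\mathcal F$,*

$$2\langle\zeta,h\rangle-\tfrac12\|h\|^2\le C\big[(M+1)(\mathcal L^{3/2}\varepsilon N+\mathcal L)+\varepsilon\,n_{\rm thin}\big].$$

The proof projects out a subspace that approximates all the neurons. A general projection could concentrate the remainders on a few samples, which would lose the dependence on $\varepsilon$. We prevent this by making the projection act separately on small cubes.

*Proof. Step 1 (a local subspace).* Fix a configuration. Cover $\mathbb B$ by at most $CN$ disjoint grid cubes $Q$ of side $\kappa:=N^{-1/m}$, each of which meets $\mathbb B$. Let $V$ be spanned by the following vectors:

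- $\mathbf 1_Qf_0$ and $\mathbf 1_Q\cdot\text{affine}$, for all $Q$;
- $\mathbf 1_Q\mathbf 1[z_G>\tau]\cdot\text{affine}$, for all $Q$, all $G$ and all levels $\tau\in\kappa\ell_G\mathbb Z\cap[-\ell_G,\ell_G]$;
- the coordinate vectors of the samples counted by $n_{\rm thin}$.

A vector of the second kind is new only if the hyperplane $\{z_G=\tau\}$ meets $Q$. Each pair has at most $3/\kappa$ levels, and each hyperplane meets at most $C\kappa^{1-m}$ cubes. Hence

$$\dim V\le C(M+1)N+n_{\rm thin}.$$

The space $V$ is an orthogonal sum of subspaces supported on single cubes. By (4), it contains every neuron attached to a thin pair.

*Step 2 (remainders of thick neurons).* Let $G$ be thick, write $\ell=\ell_G$, and let $z$ have a unit normal with $|z-z_G|\le\ell$. On a cube, $z-z_G$ varies by at most $C\kappa\ell$. So some level $\tau_Q$ satisfies $|z(x)-(z_G(x)-\tau_Q)|\le C\kappa\ell$ on $Q$.

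By (4), the vector

$$e:=z_+-\sum_Q\mathbf 1_Q\mathbf 1[z_G>\tau_Q]\,z$$

is bounded by $C\kappa\ell$ and is supported where $|z(x)|\le C\kappa\ell$.

Put $g_z:=\Pi_V^\perp z_+=\Pi_V^\perp e$. Then $\|g_z\|\le\|e\|$. Because the projection acts cube by cube, we also have $\|g_z\|_\infty\le\max_Q\|\mathbf 1_Qe\|$. Since $n\kappa\ell\ge n\kappa^m\ell\ge1$, the counts (5) give

$$\|g_z\|\le C\sqrt{n\mathcal L}\,\ell^{3/2}\kappa^{3/2},\qquad \|g_z\|_\infty\le C\sqrt{n\mathcal L}\,\ell^{3/2}\kappa^{1+m/2}.$$

*Step 3 (one configuration).* Bernstein's inequality bounds $|\langle\zeta,g_z\rangle|$ by $C(\sqrt{\varepsilon\mathcal L}\|g_z\|+\mathcal L\|g_z\|_\infty)$, with failure probability as small a power of $n$ as we wish. Apply it on an $n^{-5}$-net of the permitted $z$ for each thick pair. The map $z\mapsto\langle\zeta,g_z\rangle$ is $n$-Lipschitz, so the discretization error is negligible. With probability at least $3/4$, all thick pairs and all their $z$ satisfy

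$$|\langle\zeta,g_z\rangle|\le C\mathcal L^{3/2}\sqrt n\,\ell_G^{3/2}\big(\sqrt\varepsilon\,\kappa^{3/2}+\kappa^{1+m/2}\big).$$

Multiply by (9) and use the definition of $\Psi$:

$$\sup_{h\in\mathcal F}\langle\zeta,\Pi_V^\perp h\rangle\le CM\mathcal L^{3/2}\,n\Psi(N)\Big(\sqrt\varepsilon\,N^{-\frac{m+3}{2m}}+N^{-\frac{m+1}m}\Big)\le C_2M\mathcal L^{3/2}\varepsilon N .$$

Moreover $\mathbb E\|\Pi_V\zeta\|^2=\varepsilon\dim V$. So with probability at least $1/2$, the vector $\zeta$ lies in the closed convex set

$$\mathcal C:=\Big\{y:\ \|\Pi_Vy\|^2\le4\varepsilon\dim V,\ \ \sup_{h\in\mathcal F}\langle y,\Pi_V^\perp h\rangle\le C_2M\mathcal L^{3/2}\varepsilon N\Big\}.$$

*Step 4 (all configurations).* At most $n^{C(M+1)}$ configurations have $M$ pairs. By Input A.2 and a union bound, with probability at least $1-n^{-3}$ every configuration has a point $y\in\mathcal C$ with $\|\zeta-y\|^2\le C(M+1)\mathcal L$. For $h\in\mathcal F$,

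$$2\langle\zeta,h\rangle-\tfrac12\|h\|^2\le2\big(\|\zeta-y\|+\|\Pi_Vy\|\big)^2+2\langle y,\Pi_V^\perp h\rangle .$$

Inserting the bounds above proves the lemma. □

### C.2 PROOFS OF THEOREM 4 AND PROPOSITION 9

*Proof of Theorem 4.* Work on the events of Theorem 3 and Lemma C.1, and on the Chernoff event $\|\zeta\|^2\le C(k+\mathcal L)$. With $h:=(f_\theta-f_0)/A$, expanding the square gives

$$\frac{n_T}{A^2}\Big(A^2\hat\varepsilon_T+\tfrac12E-L_T\Big)=2\langle\zeta,h\rangle-\tfrac12\|h\|^2. \tag{10}$$

The right side is at most $2\|\zeta\|^2$. This proves (3) if $N_\eta>n$, or if Theorem 3 produces more than $n$ bundles.

Otherwise put $N:=\lceil N_\eta\rceil$, so that $1/(\eta A)\le\Psi(N)$. Mark a bundle thick if it is charged and has width at least $N/n$, and thin otherwise. For a thick bundle,

$$\frac1A\sum_{a\in G}|v_a|\|w_a\|\le\Psi(N)\sqrt{n/N}\ \ell_G^{-3/2}, \tag{11}$$

because the left side is at most $\Psi(N)\ell_G^{-2}$.

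Round each center to $\mathcal N$, and each width to a power of two in $[2\ell_G,4\ell_G)$. Then (11) implies (9). Neurons that are not interior are affine on $\mathbb B_R\supset\Omega_T$, and reorienting a neuron changes it by an affine function. So $h$ lies in the class of this configuration.

By Theorem 3 and (5),

$$M\le C(q+1)\mathcal L^2,\qquad n_{\rm thin}\le CM(N+\mathcal L)+C(q+1)\mathcal L^5.$$

Lemma C.1 now bounds (10) by $C(q+1)\mathcal L^5(1+\varepsilon N)$, and $N\le N_\eta+1$. □

*Proof of Proposition 9.* Let $\mu:=\sum v_a^2$, summed over the interior neurons. For $y\in\mathbb R^{m+1}$, viewed as an affine function, perturb each interior $(w_a,b_a)$ by $v_ay$. This perturbation has squared norm $\mu\|y\|^2$. The Hessian form on it equals

$$2\Big\|y(\cdot)\sum_av_a^2\mathbf 1[z_a>0]\Big\|_n^2\ge2\Big(\sum_av_a^2\,\frac1n\sum_{i\le n}|y(X_i)|\mathbf 1[z_a(X_i)>0]\Big)^2\ge c\mu^2\|y\|^2 .$$

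For the last inequality, each interior neuron fires on at least $cn$ samples, while for small fixed $\delta$ at most $(C\delta+o(1))n$ samples have $|y(X_i)|<\delta\|y\|$.

Thus $\lambda_{m+1}\ge c\mu$ whenever $\mu>0$, and an index of at most $m$ forces $\mu\le C/\eta$. Together with the second condition in (1), this gives

$$\sum_{a\in G}|v_a|\|w_a\|\le C\eta^{-1}\ell_G^{-3/2}$$

for every charged bundle.

Now $\Psi(N)\sqrt{n/N}\ge\varepsilon n^{-1/2}N^{(2m+3)/(2m)}$ for $N\ge1$. So (11) already holds with $N=\lceil C'n^{m/(2m+3)}\rceil$. The rest of the previous proof applies with this $N$, and $n_T\ge cn$. □

## D CONSTRUCTIONS

The *kernel* of a set of parameters is the $n\times n$ matrix $\mathsf K:=n^{-1}\sum(\partial f)(\partial f)^\top$. The sum runs over those parameters, and $\partial f$ is the sample vector of the partial derivative. Kernels of disjoint sets of parameters add. For a subspace $V$ of dimension at most $D$,

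$$\lambda_{D+j}(\mathsf K)\le\lambda_j(\Pi_V^\perp\mathsf K\Pi_V^\perp)\le\frac1j\sum\operatorname{dist}_n^2(\partial f,V). \tag{12}$$

The residual part of the Hessian is block diagonal over the neurons, and each block couples $v_a$ with $(w_a,b_a)$. For the kernel of the whole network, Weyl's inequality therefore gives

$$\lambda_j(\nabla^2L_n)\le2\lambda_j(\mathsf K)+\sup_{\text{half-spaces }S}\Big\|\frac2n\sum_{X_i\in S}(f_\theta(X_i)-Y_i)(X_i,-1)\Big\|. \tag{13}$$

### D.1 ONE OUTLIER AT A TIME

**Lemma D.1.** *For any $p$ outliers, there are $3p$ neurons whose sum equals $A\zeta_i$ at these samples and $0$ at all others, with $\lambda_{(m+1)p+1}(\mathsf K)\le3A/n$.*

*Proof.* Choose a unit vector $u$ along which the samples have distinct projections, and take $\delta>0$ smaller than a third of the least gap. For outlier $i$, put $\sigma:=u^\top(x-X_i)$ and use the function

$$\frac{A\zeta_i}\delta\big[(\sigma+\delta)_+-2(\sigma-\delta)_++(\sigma-3\delta)_+\big].$$

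Scale the first neuron so that $|v|=\sqrt A$. Its preactivation at $X_i$ is then $\sqrt A$.

Let $V$ be the sum of the $p$ spaces $\mathbf 1[\sigma>3\delta]\cdot\text{affine}$. Modulo $V$, the derivatives of the last two neurons vanish. Those of the first are supported on sample $i$, with total square at most $3A$. So $\Pi_V^\perp\mathsf K\Pi_V^\perp$ is the compression of a diagonal matrix with entries at most $3A/n$. Apply (12). □

### D.2 A SLAB OF OUTLIERS

**Lemma D.2.** *Let $\mathcal L\le N\le n$, and let $p\ge1$ be an integer. With probability at least $1-C/\mathcal L$, there are finitely many neurons whose sum equals $A\zeta_i$ at the samples with $|X_{i1}|\le pN/n$ and $0$ at all others, with*

$$\lambda_{(m+2)p}(\mathsf K)\le C\mathcal L^3A\Psi(N).$$

*If $p=1$ and $N=n$, the same bound holds for $\lambda_1(\mathsf K)$.*

*Proof.* Put $\ell:=N/n$ and $r:=(N\mathcal L)^{-1/m}$. Let $\mathsf D:=\operatorname{diag}(\ell r,r,\dots,r)$, so that $\det\mathsf D=1/(n\mathcal L)$. Let $I:=\{i:|X_{i1}|\le p\ell\}$.

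*Step 1 (interpolating bumps).* Put $y_{ij}:=\mathsf D^{-1}(X_j-X_i)$. Given $X_i$, these vectors for $j\ne i$ are independent, with density at most $C/(n\mathcal L)$. So with probability $1-O(1/n)$, all of them have norm at least $n^{-2}$. Call this event $\mathcal E$.

Fix a smooth function $\psi$ with compact support in the open unit ball and $\psi(0)=1$. Set

$$\psi_i(y):=\psi(y)\prod_{j\ne i:\ \|y_{ij}\|<1}\Big(1-\frac{y^\top y_{ij}}{\|y_{ij}\|^2}\Big),\qquad g(x):=A\sum_{i\in I}\zeta_i\,\psi_i\big(\mathsf D^{-1}(x-X_i)\big).$$

The function $g$ has the required sample values.

The norm $\sum_{|\alpha|\le m+2}\sup_{\mathbb B}|\partial^\alpha\cdot|/\alpha!$ is submultiplicative. On $\mathcal E$ it follows that $\|\psi_i\|_{C^{m+2}}\le CW_i$, where

$$W_i:=\prod_{j:\ n^{-2}\le\|y_{ij}\|<1}\frac{m+2}{\|y_{ij}\|}.$$

For $\gamma=\min\{m,2\}$,

$$\mathbb E[W_i^\gamma\mid X_i]\le\Big(1+\frac C{n\mathcal L}\int_{n^{-2}\le\|y\|<1}\|y\|^{-\gamma}dy\Big)^n\le C.$$

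Hence $\mathbb E\sum_IW_i\le CpN$. When $m\ge2$, also $\mathbb E\sum_IW_i^2\le CpN$.

*Step 2 (ridge representation).* Let $\omega$ range over the hemisphere $\{\|\omega\|=1,\ \omega_1>0\}$, which is a single point if $m=1$. Fourier inversion in polar coordinates gives $\psi_i(y)=\int h_{i,\omega}(\omega^\top y)\,d\omega$, with the real functions

$$h_{i,\omega}(\sigma):=(2\pi)^{-m}\int_{\mathbb R}\hat\psi_i(\tau\omega)|\tau|^{m-1}e^{\mathrm i\tau\sigma}d\tau .$$

On $\mathcal E$, the transform $\hat\psi_i$ and its derivatives up to order three are at most $CW_i(1+|\tau|)^{-m-2}$ at $\tau\omega$. So $|\tau|^{m+1}\hat\psi_i(\tau\omega)$ has $H^3(\mathbb R)$ norm at most $CW_i$. Plancherel and Cauchy–Schwarz yield

$$\int(1+|\sigma|)^6|h_{i,\omega}''|^2\le CW_i^2,\qquad \int(1+|\sigma|)^2|h_{i,\omega}''|\le CW_i. \tag{14}$$

Write $\mathsf D^{-1}\omega=u/(r\vartheta)$, where $u$ is a unit vector and $\vartheta>0$; both depend on $\omega$. Then

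$$\ell\le\vartheta\le\min\{1,\ell/\omega_1\},\qquad \|(u_2,\dots,u_m)\|\le\vartheta,\qquad \|u-e_1\|\le2\vartheta,\qquad \int\vartheta\,d\omega\le C\ell\mathcal L .$$

Put $\sigma_i:=(t-u^\top X_i)/(r\vartheta)$ and $H_\omega(t):=A\sum_I\zeta_ih_{i,\omega}(\sigma_i)$. Both $H_\omega$ and $H_\omega'$ vanish at infinity, so

$$g(x)=\iint H_\omega''(t)\,(u^\top x-t)_+\,dt\,d\omega. \tag{15}$$

*Step 3 (cost).* Define

$$\delta_\omega(t):=\vartheta+(|t|-p\ell)_+,\qquad \mathcal T_\omega:=\int|H_\omega''|\,\delta_\omega^2\,dt,\qquad \mathcal T:=\int\mathcal T_\omega\,d\omega .$$

For $i\in I$ we have $|u^\top X_i|\le p\ell+\vartheta$, and therefore $\delta_\omega(t)\le2\vartheta(1+|\sigma_i|)$. The triangle inequality and (14) give

$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal T_\omega]\le CAp\,\varepsilon N\,r^{-1}\vartheta .$$

For $m\ge2$ the signs give a second bound. The $\zeta_i$ are orthogonal with variance $\varepsilon$, so (14) yields

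$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int|H_\omega''|^2\delta_\omega^6\,dt\Big]\le CA^2\varepsilon pN\,r^{-3}\vartheta^3 .$$

Since $\int\delta_\omega^{-2}dt\le4p/\vartheta$, Cauchy–Schwarz gives

$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal T_\omega]\le CAp\sqrt{\varepsilon N}\,r^{-3/2}\vartheta .$$

For $m=1$ the first branch of $\Psi$ is the smaller one, so the second bound is not needed. Integrating over $\omega$ gives $\mathbb E[\mathbf 1_{\mathcal E}\mathcal T]\le Cp\mathcal L^2A\Psi(N)$ for every $m$. By Markov's inequality, $\mathcal T\le p\mathcal L^3A\Psi(N)$ with probability at least $1-C/\mathcal L$.

*Step 4 (finitely many neurons).* If $\mathcal T=0$, no neurons are needed. Otherwise, by (15), the sample vector of $g/\mathcal T$ is the mean of $\pm(u^\top x-t)_+/\delta_\omega(t)^2$ under a probability measure. That measure gives no mass to kinks through samples.

In finite dimensions, a mean lies in the convex hull of any set that carries the law. Hence, on the samples,

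$$g=\sum_ay_a(z_a)_+\qquad\text{with}\qquad\sum_a|y_a|\delta_a^2\le\mathcal T,$$

where the sum is finite, $\delta_a$ is the corresponding value of $\delta_\omega(t)$, and no sample lies on a kink. Realize each term by a neuron with $v_a^2=|y_a|\delta_a$ and $\|w_a\|^2=|y_a|/\delta_a$.

*Step 5 (spectrum).* Put $t_j:=(2j-1-p)\ell$ for $j=1,\dots,p$. Let $V$ be the sum of the spaces $\mathbf 1[x_1>t_j]\cdot\text{affine}$, so that $\dim V\le(m+1)p$.

Each $z_a$ satisfies $|z_a-(e_1,t_j)|\le3\delta_a$ for some $j$. By (4) and (5), its activation differs from $\mathbf 1[x_1>t_j]$ on at most $Cn\delta_a$ samples, and $|z_a(X_i)|\le3\delta_a$ at each of them. Its contribution to the sum in (12) is therefore at most

$$C\big(v_a^2\delta_a+\|w_a\|^2\delta_a^3\big)=2C|y_a|\delta_a^2 .$$

Hence $\lambda_{(m+2)p}(\mathsf K)\le C\mathcal T/p$.

If $p=1$ and $N=n$, then $\delta_a\ge1$ and $|z_a(x)|\le2\delta_a$ on $\mathbb B$. In that case $\operatorname{tr}\mathsf K\le6\mathcal T$. □

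### D.3 PROOFS OF THEOREM 5 AND ITS COROLLARIES

Under (S), with probability tending to one, there are at most $2k$ outliers, and at least $ck$ of them lie in $\mathbb B_{r_0}$.

*Proof of Theorem 5.* We add the neurons of Lemma D.1 or Lemma D.2 to the teacher. In Lemma D.2 we take $N:=N_\eta/\mathcal L^3$, which lies in $[\mathcal L,n]$ for large $n$.

*Step 1 (index).* By (2), the eigenvalue bound of Lemma D.2 tends to zero, and so does that of Lemma D.1. By the law of large numbers, the kernel of the teacher has norm below $1/\eta$ by a fixed margin.

We choose the set $O$ from the inputs and the locations of the outliers, without using their signs. The residuals are $-A\zeta_i\mathbf 1[i\notin O]$. Hoeffding's inequality and a union bound over the $n^C$ half-space patterns bound the last term of (13) by $CA\sqrt{\mathcal L/n}$, which also tends to zero.

The index is therefore at most $(m+1)p$ with Lemma D.1, and at most $(m+2)p-1$ with Lemma D.2.

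*Step 2 (count).* If $\varepsilon N\le\mathcal L$, then $(1+\varepsilon N_\eta)/\mathcal L^4\le2$. Apply Lemma D.1 to $\lfloor q/(m+1)\rfloor$ deep outliers, or to all of them if there are fewer.

If $\varepsilon N>\mathcal L$, apply Lemma D.2 with

$$p:=\min\{\lfloor(q+1)/(m+2)\rfloor,\ \lceil n/N\rceil\}.$$

The number of outliers in $\mathbb B_{r_0}\cap\{|x_1|\le pN/n\}$ is binomial, with mean at least $c\min\{k,q\varepsilon N\}\ge c\mathcal L$. With probability tending to one it exceeds half its mean.

*Step 3 (interpolation).* If $q\ge Ck$, apply Lemma D.1 to all the outliers. If $q\ge Cn/N$, apply Lemma D.2 with $p=\lceil n/N\rceil$, whose slab covers $\mathbb B$. □

*Proof of Corollary 6.* If $L_T\le\frac12A^2\hat\varepsilon_T$, then (3) gives

$$ck\le\mathcal L^5\big(q_\eta(\theta)+1\big)(1+\varepsilon N_\eta). \tag{16}$$

At fixed $A$ and $\eta$, we have $k/(1+\varepsilon N_\eta)\asymp\min\{k,n/N_\eta\}\asymp q^*$. Since $q^*/\mathcal L^5\to\infty$, the lower bound follows. The upper bound is the last claim of Theorem 5. □

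*Proof of Corollary 7.* Let $L_n(\theta)=0$. Inequality (16) holds at every step size, so apply it at any $\eta'>0$ with $2/\eta'\ge\lambda_j$. The index is then at most $j-1$. Since $j\le k/\mathcal L^6$, we get $N_{\eta'}\ge cn/(j\mathcal L^5)$. By (2),

$$1/\eta'=A\Psi(N_{\eta'})\ge c\mathcal L^{-15}A\Psi(n/j).$$

Letting $2/\eta'$ decrease to $\lambda_j$ proves the lower bound.

For the upper bound, let the teacher have $K_0$ parameters, so that its kernel has rank at most $K_0$.

If $j\ge2(K_0+m+2)$, use Lemma D.2 with $p=\lfloor(j-K_0)/(m+2)\rfloor\ge cj$ and $N=n/p$. The network interpolates, so the residual term in (13) vanishes. Weyl's inequality gives $\lambda_j\le C\mathcal L^3A\Psi(n/p)$, and (2) finishes this case.

For smaller $j$, use the bound on $\lambda_1$ in Lemma D.2. The teacher adds only a constant, and $1\le\Psi(n)\le C\Psi(n/j)$. □

### D.4 THE HYPERBOLOID

*Proof of Proposition 8.* Write $[x,y]:=x_1y_1-\sum_{l\ge2}x_ly_l$. By the reverse Cauchy–Schwarz inequality, distinct points on the same sheet of $\mathcal H$ have $[x,y]>\frac14$. Points on opposite sheets have $[x,y]\le-\frac14$. For small $\delta>0$, the neuron

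$$\frac{y_i}{\sqrt D}\Big(\frac{\sqrt D}\delta\big(\tfrac14+\delta-[X_i,x]\big)\Big)_+$$

therefore fires at $X_i$, where it outputs $y_i$, and on the whole opposite sheet. It fires at no other sample.

Let $V$ be the space of vectors that are affine on each sheet, so that $\dim V\le2m+2$. The sum of these $n$ neurons equals the label vector plus an element of $V$.

Four more neurons cancel that element. Indeed, for an affine $z$ and large $B$, the function $(z(x)\pm Bx_1)_+-(\pm Bx_1)_+$ equals $z$ on one sheet and $0$ on the other.

The derivatives of these four neurons, and the derivative in $\beta$, lie in $V$. Modulo $V$, the derivatives of the $i$-th neuron are supported on sample $i$, with total square at most $3D$. By (12) and (13), $\lambda_{2m+3}(\nabla^2L_n)\le6D/n\le2/\eta$. □
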